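\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Sharing Training Across Configurations:\\ The Minimax Budget of Continuous Hyperparameter Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lipschitz bandit methods for hyperparameter optimization (HPO) train each configuration separately. With stochastic gradient training, they find an $\epsilon$-optimal hyperparameter with a budget of order $\epsilon^{-(d_z+2)}$, where $d_z$ is the zooming dimension. This is the number of plausible configurations times the cost of one run. We determine how much of this product is necessary when runs may share work. Suppose that the loss on each sample is convex in the weights and Lipschitz in the hyperparameters. Then the minimax budget is
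\[
\widetilde\Theta\big(\epsilon^{-\max\{2,\;d_z+\gamma\}}\big),
\]
where $\gamma=0$ if training is both smooth and strongly convex, $\gamma=1$ if it is one of the two, and $\gamma=2$ if it is neither. When $d_z+\gamma<2$, global tuning costs only a constant factor more than comparing two configurations. We show that $(i)$ an algorithm called TIE attains this budget in $\cO(\log(1/\epsilon))$ batches without knowing $d_z$; $(ii)$ no method does better, beyond logarithmic factors, even with hypergradients or exact inner solvers. We also prove that the exponent is $\max\{2,d_z\}$ for a separate validation loss with smooth strongly convex training, and for smooth nonconvex training under the Polyak--{\L}ojasiewicz condition.
\end{abstract}

\section{Introduction}

Tuning a model is expensive because many models are trained and only one is kept. Bandit methods reduce this expense by stopping poor runs early. For continuous hyperparameters, Feng, Luo, Huang and Wang \cite{blie} also use the fact that nearby configurations have similar losses. Their algorithm BLiE finds an $\epsilon$-optimal hyperparameter with budget $\cO(\epsilon^{-(d_z+\beta)})$. Here $\epsilon^{-d_z}$ counts the configurations that remain plausible at accuracy $\epsilon$, and $\epsilon^{-\beta}$ is the cost of training and evaluating one of them. When both are done from random samples, $\beta=2$.

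This product is essentially optimal if a training run is a black box \cite{kometo,mg}. However, nearby configurations share more than their final losses: they pose nearly the same training problem. This raises two questions. (1) Can the cost of training be paid once, instead of once per configuration? (2) What is the least possible cost of examining one more configuration?

We answer both for stochastic convex training. Let $H$ be the smoothness and $\lambda$ the strong convexity of the training loss, with $H=\infty$ and $\lambda=0$ allowed. Up to logarithms, the cost of one more configuration is the \emph{effective condition number}
\begin{equation}\label{eq:kappa}
\kappa(\epsilon)=\frac{\min\{H,1/\epsilon\}}{\max\{\lambda,\epsilon\}} .
\end{equation}
Table \ref{tab} lists the resulting budgets.

\begin{table}[h]
\centering
\caption{Budget for an $\epsilon$-optimal hyperparameter, up to logarithmic factors.}\label{tab}
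\begin{tabular}{lcc}
\toprule
Training loss & Separate runs \cite{blie,kometo,mg} & Minimax budget (this paper)\\
\midrule
convex & $\epsilon^{-(d_z+2)}$ & $\epsilon^{-(d_z+2)}$\\
smooth and convex & $\epsilon^{-(d_z+2)}$ & $\epsilon^{-2}+\epsilon^{-(d_z+1)}$\\
strongly convex & $\epsilon^{-(d_z+2)}$ & $\epsilon^{-2}+\epsilon^{-(d_z+1)}$\\
smooth and strongly convex & $\epsilon^{-(d_z+2)}$ & $\epsilon^{-2}+\epsilon^{-d_z}$\\
\bottomrule
\end{tabular}
\end{table}

The upper bounds come from Tangent-Inheriting Exploration (TIE). In this algorithm, a new configuration inherits from a nearby one both its weights and an estimate of the tangent plane of its expected loss. There are three main points.

$\bullet$ TIE needs only continuity of the \emph{loss values} in the hyperparameters. The optimal weights may jump, and the bounds do not depend on the number of weights.

$\bullet$ TIE is optimal, up to logarithms, among all algorithms. In particular, the first row of Table \ref{tab} says that for general convex losses no form of sharing improves the exponent of BLiE.

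$\bullet$ TIE runs in parallel, with logarithmically many rounds of communication.

\section{Related Works}

\textbf{Bandit Methods for HPO:} Hyperband \cite{hyperband} combines random search with early stopping. BLiE \cite{blie} builds on zooming \cite{ksu} and on batched elimination of cubes \cite{blin}. Minimax and instance-dependent bounds for black-box multi-fidelity optimization appear in \cite{kometo,mg}, and \cite{pp,zhao} give recent instance-dependent bounds for Lipschitz problems. In these models, evaluating one configuration does not lower the cost of evaluating another.

\textbf{Sharing Work Between Runs:} Population-based training \cite{pbt} copies weights between runs. Path-following methods control the number of grid points along a regularization path \cite{ndiaye}, and \cite{pan} studies warm starts from stored solutions. Dong, Grigas and Gupta \cite{dong} pursue a goal close to ours. They learn the solution path of a smooth, strongly convex family in a single run, using exact gradients, and their rates rely on differentiability of the path. Stochastic bilevel methods such as \cite{dagreou} update weights and hyperparameters together, and in general they guarantee only a stationary point.

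\textbf{Techniques That We Borrow:} The partition and elimination rule of TIE is that of \cite{blin,blie}. Telescoping an expectation over nested parameter grids is the multilevel Monte Carlo method of Heinrich and Sindambiwe \cite{heinrich}, where a threshold between the Monte Carlo rate and the grid rate already appears. The training step uses the control variate of SVRG \cite{svrg,proxsvrg} and the inexact smoothness inequality of \cite{dgn}. The lower bound uses the hardness of support size estimation \cite{vv}, proved by moment matching as in \cite{wy}. That hardness was used in \cite{bfh} to show that testing can be nearly as hard as learning.

\textbf{What Is New:} Multilevel methods require small differences between neighbouring levels. Here the trained weights of neighbouring configurations may be far apart, and so may their losses on a given sample. We show that for smooth losses their \emph{tangent planes} are still close, and that one estimate of these planes serves for both training and elimination. To our knowledge, the last three budgets in Table \ref{tab}, and the lower bounds against algorithms that share work, are new.

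\section{Preliminaries: HPO with Access to Training Steps}

The hyperparameter $x$ lies in $\X=[0,1]^d$, with the norm $\|\cdot\|_\infty$. The weights $w$ lie in a compact convex set $\W\subset\R^p$ of Euclidean diameter at most $1$. The loss on a sample $\xi$ is $f(x,w;\xi)$, assumed measurable and integrable. Define
\[
F(x,w)=\E f(x,w;\xi),\qquad \mu(x)=\min_{w\in\W}F(x,w),\qquad \Gamma_x(w)=F(x,w)-\min_{v\in\W}F(x,v).
\]
Thus $\mu$ is the limit loss of \cite{blie}, and $\Gamma_x$ is the training error. Let $\mu^*=\min_x\mu(x)$ and $\Delta_x=\mu(x)-\mu^*$. We call $x$ \emph{$\epsilon$-optimal} if $\Delta_x\le\epsilon$.

There is an i.i.d.\ sequence of samples $\xi_1,\xi_2,\dots$. A query $(x,w,i)$ costs one unit of budget. It returns $f(x,w;\xi_i)$ and a subgradient $\nabla f(x,w;\xi_i)$ with respect to $w$. A sample may be used again, at the same cost. We write $\nabla F=\E\nabla f$.

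\subsection{Training Model}

Fix $H\in[1,\infty]$ and $\lambda\in[0,1]$. A function is $H$-smooth if its gradient is $H$-Lipschitz. For $H=\infty$ this imposes no condition.

\begin{assumption}\label{a:train}
Each $f(x,\cdot\,;\xi)$ is convex and $H$-smooth on $\R^p$, and $\|\nabla f(x,w;\xi)\|\le1$ for $w\in\W$. Each $F(x,\cdot)$ is $\lambda$-strongly convex on $\W$.
\end{assumption}

\begin{assumption}\label{a:lip}
For all $x,x',\xi$ and all $w$ within distance $1$ of $\W$, we have $|f(x,w;\xi)-f(x',w;\xi)|\le\|x-x'\|_\infty$.
\end{assumption}

Other values of the constants reduce to these by rescaling $f$ and $w$. Examples include logistic and hinge losses whose bounded features, class weights or penalties are Lipschitz in $x$. Assumption \ref{a:lip} implies that $\mu$ is $1$-Lipschitz and that
\begin{equation}\label{eq:gamma}
|\Gamma_x(w)-\Gamma_{x'}(w)|\le2\|x-x'\|_\infty .
\end{equation}
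It does not make the minimizer continuous, as $f=(x-\frac12)w/2$ on $\W=[-\frac12,\frac12]$ shows.

\subsection{Zooming Number and Minimax Budget}

Let $S(r)=\{x:\Delta_x\le r\}$ and $r_m=2^{-m}$. As in \cite{blie}, the zooming number $N_{r_m}$ counts the dyadic cubes of edge $r_m$ contained in $S(16r_m)$. Fix $d_z\in[0,d]$ and $C_z\ge4\cdot129^d$, and consider the instances satisfying
\begin{equation}\label{eq:zoom}
N_{r_m}\le C_zr_m^{-d_z}\qquad\text{for all }m\ge0 .
\end{equation}
The \emph{minimax budget} $T^*(\epsilon)$ is the least budget with which some randomized algorithm finds an $\epsilon$-optimal point, with probability at least $2/3$, on every such instance and for every $p$.

\subsection{Batches}

A batch is a set of training or evaluation jobs that do not communicate with each other. Their results are collected when the batch ends.

\section{Algorithm}

For $m\ge0$, set
\[
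h_m=\min\{H,1/r_m\},\qquad R_m=\min\{1,\sqrt{r_m/\lambda}\},\qquad V_m=h_mR_m^2r_m=\kappa(r_m)r_m^2,
\]
with $R_m=1$ if $\lambda=0$. TIE keeps a collection $\A_m$ of dyadic cubes of edge $r_m$. Each cube $C$ has a center $x_C$ and a checkpoint $w_C\in\W$.

For $C\in\A_m$ with parent $C'$, define the following differences, both computed on one sample:
\begin{align*}
D_C&=\nabla f(x_C,w_C;\xi)-\nabla f(x_{C'},w_{C'};\xi),\\
E_C&=f(x_C,w_C;\xi)-f(x_{C'},w_{C'};\xi)-\ip{\nabla f(x_{C'},w_{C'};\xi)}{w_C-w_{C'}}.
\end{align*}
For the root, let $D_\X=\nabla f(x_\X,w_\X;\xi)$ and $E_\X=0$. Put $U_C=(E_C,R_mD_C)\in\R^{1+p}$.

The affine function $w\mapsto E_C+\ip{D_C}{w-w_C}$ is the tangent plane at $C$ minus the tangent plane at $C'$. Summing along the chain of ancestors $\X=C_0\supset\dots\supset C_m=C$ gives
\begin{equation}\label{eq:tele}
F(x_C,w_C)-F(x_\X,w_\X)=\sum_{j=0}^m\Big(\E E_{C_j}+\ip{\E D_{C_j}}{w_C-w_{C_j}}\Big),\qquad
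\nabla F(x_C,w_C)=\sum_{j=0}^m\E D_{C_j}.
\end{equation}
Coarse terms are noisy, but many cubes share them. Fine terms are numerous, but their second moments are only $\cO(V_j)$.

We estimate each term by a \emph{robust mean} \cite{ny,hs}. Compute the means of several equal groups of samples. Among these, return the one that is the center of the smallest closed ball containing more than half of them.

Algorithm \ref{alg:refine} trains a new configuration from its parent, and Algorithm \ref{alg:tie} is the full method.

\begin{algorithm}[ht]
\caption{$\mathrm{Refine}(x,x',w',\hat g;\tau,h,R,\iota)$}\label{alg:refine}
\begin{algorithmic}[1]
\STATE Let $K=\{w\in\W:\|w-w'\|\le4R\}$ and $D(w;\xi)=\nabla f(x,w;\xi)-\nabla f(x',w';\xi)$.
\STATE Let $u_0=w'$, $\eta=1/(400h)$ and $n=\lceil10^5hR^2\iota/\tau\rceil$.
\STATE For $t=0,\dots,n-1$, take a fresh sample $\xi$ and let $u_{t+1}$ be the projection of $u_t-\eta(\hat g+D(u_t;\xi))$ onto $K$.
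\STATE \textbf{Output} $\frac1n\sum_{t=1}^nu_t$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Tangent-Inheriting Exploration (TIE)}\label{alg:tie}
\begin{algorithmic}[1]
\STATE \textbf{Input.} Accuracy $\epsilon\in(0,\frac12)$; failure probability $\delta\in(0,\frac12)$; $H$ and $\lambda$.
\STATE Let $M=\lceil\log_2(5/\epsilon)\rceil$ and $\iota_{m,j}=(d+1)j+M-m+\lceil\log(8/\delta)\rceil$. Let $\A_0=\{\X\}$ and pick any $w_\X\in\W$.
\FOR{$m=0,\dots,M$}
\STATE For $j\le m$, let $a_{m,j}=(|\A_j|V_j\iota_{m,j})^{1/3}$ and $e_{m,j}=\frac{r_m}{160}\,a_{m,j}\big/\sum_{i\le m}a_{m,i}$.
\STATE For all $j\le m$ and $C\in\A_j$, estimate $\E U_C$ by a robust mean with $8\iota_{m,j}$ groups, each of $\lceil360^2V_j/e_{m,j}^2\rceil$ fresh samples.
\STATE For $C\in\A_m$, insert the estimates in the two sums of \eqref{eq:tele}. Call the results $\hat\ell_C$ and $\hat g_C$.
\STATE If $m=M$, \textbf{output} $(x_C,w_C)$ for the cube with the least $\hat\ell_C$, and stop.
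\STATE Eliminate every $C$ with $\hat\ell_C>\min_{B\in\A_m}\hat\ell_B+4r_m$. Let $\A_{m+1}$ consist of the $2^d$ children of each remaining cube.
\STATE For $C\in\A_{m+1}$ with parent $C'$, let $w_C=\mathrm{Refine}(x_C,x_{C'},w_{C'},\hat g_{C'};r_{m+1},h_{m+1},R_{m+1},\iota_{m+1,m+1})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}

We first bound the budget of TIE and extend the bound to two other training models. We then give two lower bounds and compare the results with BLiE. Proofs are in the appendix.

\subsection{Budget Upper Bound of TIE}

\begin{theorem}\label{t:upper}
Under Assumptions \ref{a:train} and \ref{a:lip}, TIE uses $2M+1$ batches. With probability at least $1-\delta$, its output $(\tilde x,\tilde w)$ satisfies $\Delta_{\tilde x}\le F(\tilde x,\tilde w)-\mu^*\le\epsilon$, and its budget is at most
\begin{equation}\label{eq:budget}
\frac{c}{\epsilon^2}\bigg(\sum_{j=0}^M\Big(N_{r_j}V_j\big(dj+\log(1/\delta)\big)\Big)^{1/3}\bigg)^3,
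\end{equation}
where $c$ is an absolute constant.
\end{theorem}

The proof rests on two lemmas. The first shows that a child can be trained in about $\kappa(r_m)$ steps.

\begin{lemma}\label{l:refine}
In Algorithm \ref{alg:refine}, let $F(x,\cdot)$ be convex, $0<\tau\le hR^2$ and $\iota\ge1$. Suppose that, for all $u,w\in K$ and all $\xi$:
\begin{itemize}
\item[(R1)] $\Gamma_x(w')\le6\tau$, and $K$ contains a minimizer $w^*$ of $F(x,\cdot)$ over $\W$;
\item[(R2)] $F(x,u)\le F(x,w)+\ip{\nabla F(x,w)}{u-w}+10h\|u-w\|^2+\tau/10$;
\item[(R3)] $\|D(w;\xi)\|\le6hR$ and $\E\|D(w;\xi)\|^2\le40h(\Gamma_x(w)+\tau)$;
\item[(R4)] $\|\hat g-\nabla F(x',w')\|\le\tau/(80R)$.
\end{itemize}
Then the output has training error at most $\tau$ with probability at least $1-e^{-\iota}$.
\end{lemma}

Call the checkpoint of $C\in\A_m$ \emph{accurate} if $\Gamma_{x_C}(w_C)\le r_m$. The second lemma bounds the distance between the tangent planes at accurate checkpoints.

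\begin{lemma}\label{l:couple}
Let Assumptions \ref{a:train} and \ref{a:lip} hold, and let the parent of $C\in\A_m$ have an accurate checkpoint. Then (R1)--(R3) hold in the call that computes $w_C$. If $w_C$ is also accurate, then $\E\|U_C\|^2\le60^2V_m$.
\end{lemma}

\subsection{Validation Losses and Nonconvex Training}

Hyperparameters such as weight decay are judged by a loss other than the training loss. In the next model, a query also returns the value of a validation loss $f_{\rm val}(x,w;\xi)$.

\begin{assumption}\label{a:val}
Assumption \ref{a:train} holds with $\lambda=1$ and $H<\infty$. The objective is $\mu(x)=\E f_{\rm val}(x,w^*(x);\xi)$, where $w^*(x)$ minimizes $F(x,\cdot)$ over $\W$. On $\X\times\W$,
\begin{align*}
\|\nabla f(x,w;\xi)-\nabla f(x',w;\xi)\|&\le\|x-x'\|_\infty,\\
|f_{\rm val}(x,w;\xi)-f_{\rm val}(x',w';\xi)|&\le\tfrac12(\|x-x'\|_\infty+\|w-w'\|).
\end{align*}
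\end{assumption}

These constants can be arranged by rescaling $w$, $f$ and $f_{\rm val}$, and $H$ is then the condition number. The last model keeps the original objective and drops convexity.

\begin{assumption}\label{a:pl}
Here $\W=\R^p$, $\mu(x)=\min_wF(x,w)$, and Assumption \ref{a:lip} holds. Each $f(x,\cdot\,;\xi)$ is $H$-smooth with $H<\infty$, and $\|\nabla F(x,w)\|^2\ge2\lambda\Gamma_x(w)$ with $\lambda>0$. A point $w_\X$ is given with $\Gamma_{x_\X}(w_\X)\le1$ and $\E\|\nabla f(x_\X,w_\X;\xi)\|^2\le1$.
\end{assumption}

\begin{theorem}\label{t:ext}
Under either Assumption \ref{a:val} or Assumption \ref{a:pl}, a variant of TIE uses $2M+1$ batches and, with probability at least $1-\delta$, finds an $\epsilon$-optimal point within the budget \eqref{eq:budget}. In the first case $V_j=Hr_j^2$ and $c$ is absolute. In the second case $V_j=r_j^2$ and $c$ depends on $H$ and $\lambda$.
\end{theorem}

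\subsection{Lower Bound for All Algorithms}

\begin{theorem}\label{t:lower}
Under Assumptions \ref{a:train} and \ref{a:lip}, for all $H$, $\lambda$, $d_z$ and $\epsilon\le10^{-4}$,
\[
T^*(\epsilon)\ge c_d\Big(\epsilon^{-2}+\frac{\kappa(\epsilon)}{\log(2\kappa(\epsilon))}\,\epsilon^{-d_z}\Big),
\]
where $c_d>0$ depends only on $d$. This holds even if a query at $x$ with sample $\xi_i$ reveals $f(x',w;\xi_i)$ for all $w\in\R^p$ and all $x'$ with $\|x'-x\|_\infty\le\epsilon$. Under Assumption \ref{a:val} or \ref{a:pl}, we have $T^*(\epsilon)\ge c_d(\epsilon^{-2}+\epsilon^{-d_z})$.
\end{theorem}

The stronger queries allow hypergradients, second-order steps, and exact empirical risk minimization on the samples seen at a configuration. Lower bounds for training do not by themselves imply Theorem \ref{t:lower}, because a tuner might reject a configuration without training it. The proof shows that recognizing a good configuration can be almost as hard as training it.

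\subsection{Lower Bound Without Sample Reuse}

\begin{theorem}\label{t:fresh}
Under Assumptions \ref{a:train} and \ref{a:lip}, for all $H$, $\lambda$, $d_z$ and $\epsilon\le10^{-4}$, the minimax budget of algorithms that query each sample at most once is at least $c_d\,\epsilon^{-(d_z+2)}$.
\end{theorem}

This is the standard Lipschitz bandit construction \cite{ksu} placed in the present model. It shows that copying weights between runs does not suffice. Configurations must also be compared on common samples.

\subsection{Comparison with BLiE}

\begin{corollary}\label{c:main}
Let $\gamma=\mathbf 1\{H=\infty\}+\mathbf 1\{\lambda=0\}$, and let Assumptions \ref{a:train} and \ref{a:lip} hold.
\begin{itemize}
\item[(a)] For fixed $H$ and $\lambda$, $T^*(\epsilon)=\widetilde\Theta(\epsilon^{-\max\{2,d_z+\gamma\}})$. If $d_z+\gamma<2$, then $T^*(\epsilon)=\Theta(\epsilon^{-2})$.
\item[(b)] If $d_z>2$ and $\epsilon\le10^{-4}$, then with constants independent of $H$ and $\lambda$,
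\[
\kappa(\epsilon)\epsilon^{-d_z}/\log(2\kappa(\epsilon))\;\lesssim\;T^*(\epsilon)\;\lesssim\;\kappa(\epsilon)\epsilon^{-d_z}\log(1/\epsilon).
\]
\end{itemize}
Statement (a) also holds, with $\gamma=0$, under Assumption \ref{a:val} or \ref{a:pl}.
\end{corollary}

\begin{proof}
The lower bounds are Theorem \ref{t:lower}. For the upper bounds, take $\delta=1/3$, insert \eqref{eq:zoom} in \eqref{eq:budget}, and stop TIE if it exceeds the resulting budget. In (a), $\kappa(r)\asymp r^{-\gamma}$, so the $j$-th summand is $\cO\big(((j+1)2^{j(d_z+\gamma-2)})^{1/3}\big)$. The sum is bounded if $d_z+\gamma<2$, is $\cO(M^{4/3})$ if $d_z+\gamma=2$, and is dominated by the bound on its last term otherwise. For (b), use $\kappa(r_j)\le100\kappa(\epsilon)$, which holds because $r_j\ge\epsilon/10$.
\end{proof}

In terms of a total budget $T$, the simple regret $T^{-1/(d_z+2)}$ of BLiE improves to $T^{-1/\max\{2,d_z+\gamma\}}$, up to logarithms. For example, consider tuning two hyperparameters of a smooth, strongly convex problem, where $d_z\le2$. The worst-case budget falls from $\epsilon^{-4}$ to $\widetilde\cO(\epsilon^{-2})$.

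The gain uses more than BLiE does. TIE needs access to training steps, and it needs the loss on each sample, rather than only $\mu$, to be Lipschitz. The model concerns hyperparameters that change the training objective. A learning rate that affects only the speed of convergence is outside it.

\section{Conclusion}

For stochastic convex training, we have determined the exponent of the budget needed for continuous HPO. Smoothness and strong convexity each remove one factor $1/\epsilon$ from the cost of an additional configuration. With both, the costs of training and of searching add instead of multiplying. The logarithmic factors remain open, as does the best dependence on $H$ and $\lambda$ when $d_z<2$. We have not optimized the constants or tested TIE empirically.

\begin{thebibliography}{99}\small
\bibitem{bfh} E. Blais, R. Ferreira Pinto Jr., N. Harms. VC dimension and distribution-free sample-based testing. STOC, 2021.
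\bibitem{dagreou} M. Dagr\'eou, P. Ablin, S. Vaiter, T. Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. NeurIPS, 2022.
\bibitem{mg} \'E. de Montbrun, S. Gerchinovitz. Certified multi-fidelity zeroth-order optimization. SIAM/ASA J. Uncertainty Quantification, 2024.
\bibitem{dgn} O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. Math. Programming, 2014.
\bibitem{dong} Q. Dong, P. Grigas, V. Gupta. Beyond discretization: learning the optimal solution path. AISTATS, 2025.
\bibitem{blin} Y. Feng, Z. Huang, T. Wang. Lipschitz bandits with batched feedback. NeurIPS, 2022.
\bibitem{blie} Y. Feng, W. Luo, Y. Huang, T. Wang. A Lipschitz bandits approach for continuous hyperparameter optimization. arXiv:2302.01539, 2023.
\bibitem{kometo} C. Fiegel, V. Gabillon, M. Valko. Adaptive multi-fidelity optimization with fast learning rates. AISTATS, 2020.
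\bibitem{heinrich} S. Heinrich, E. Sindambiwe. Monte Carlo complexity of parametric integration. J. Complexity, 1999.
\bibitem{hs} D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. JMLR, 2016.
\bibitem{pbt} M. Jaderberg et al. Population based training of neural networks. arXiv:1711.09846, 2017.
\bibitem{svrg} R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NIPS, 2013.
\bibitem{ksu} R. Kleinberg, A. Slivkins, E. Upfal. Multi-armed bandits in metric spaces. STOC, 2008.
\bibitem{hyperband} L. Li, K. Jamieson, G. DeSalvo, A. Rostamizadeh, A. Talwalkar. Hyperband: a novel bandit-based approach to hyperparameter optimization. JMLR, 2018.
\bibitem{ndiaye} E. Ndiaye, T. Le, O. Fercoq, J. Salmon, I. Takeuchi. Safe grid search with optimal complexity. ICML, 2019.
\bibitem{ny} A. Nemirovski, D. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.
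\bibitem{nesterov} Y. Nesterov. Introductory Lectures on Convex Optimization. Kluwer, 2004.
\bibitem{pan} S. Pan, A. Castellano, Z. Shen, E. Mallada. Memory-computation tradeoffs in semi amortized parametric optimization. arXiv:2607.20769, 2026.
\bibitem{pp} M. Potfer, V. Perchet. Instance-dependent stochastic Lipschitz bandit. arXiv:2605.29748, 2026.
\bibitem{vv} G. Valiant, P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. STOC, 2011.
\bibitem{wy} Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Ann. Statistics, 2019.
\bibitem{proxsvrg} L. Xiao, T. Zhang. A proximal stochastic gradient method with progressive variance reduction. SIAM J. Optimization, 2014.
\bibitem{zhao} R. Zhao. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986, 2026.
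\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{t:upper}}\label{app:upper}

\textbf{Robust means.} Suppose $\E\|U\|^2\le\sigma^2$, and use $8\iota$ groups of size $n$. By Chebyshev's inequality, each group mean is within $2\sigma/\sqrt n$ of $\E U$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are this close with probability at least $1-e^{-\iota}$. In that case the selected ball has radius at most $4\sigma/\sqrt n$ and contains one of these means. The error is then at most $6\sigma/\sqrt n$.

\textbf{The good event.} Say that an estimate in Line 5 \emph{fails} if its error exceeds $e_{m,j}$. Say that a call to Refine fails if its checkpoint is not accurate. The root checkpoint is accurate, because $F(x_\X,\cdot)$ is $1$-Lipschitz on a set of diameter at most $1$. Also $\|U_\X\|^2\le1=V_0$.

Condition on a history in which no earlier batch contains a failure. By Lemma \ref{l:couple}, each estimate in Line 5 fails with probability at most $e^{-\iota_{m,j}}$. If none fails, then, since $R_j$ is nonincreasing in $j$,
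\begin{equation}\label{eq:grad}
\|\hat g_C-\nabla F(x_C,w_C)\|\le\sum_{j\le m}\frac{e_{m,j}}{R_j}\le\frac{r_{m+1}}{80R_{m+1}}\qquad(C\in\A_m).
\end{equation}
This is (R4) for the children of $C$. By Lemmas \ref{l:refine} and \ref{l:couple}, each call in Line 9 then fails with probability at most $e^{-\iota_{m+1,m+1}}$. Since $|\A_j|\le2^{dj}$, the probability of any failure is at most
\[
2\sum_{m\le M}\sum_{j\le m}2^{dj}e^{-\iota_{m,j}}\le\frac\delta4\sum_{m\le M}\sum_{j\ge0}2^{-j-(M-m)}\le\delta .
\]
From now on, assume that nothing fails.

\textbf{Elimination.} Let $C\in\A_m$ have ancestors $C_j$. By \eqref{eq:gamma}, $\Gamma_{x_{C_j}}(w_C)\le r_m+r_j\le2r_j$. Strong convexity and the diameter bound give
\[
\|w_C-w_{C_j}\|\le\min\{1,(2+\sqrt2)\sqrt{r_j/\lambda}\}\le4R_j .
\]
By \eqref{eq:tele}, the error of $\hat\ell_C$ is therefore at most $5\sum_je_{m,j}=r_m/32$. Put $F_0=F(x_\X,w_\X)$. For every $x\in C$,
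\begin{equation}\label{eq:score}
|\hat\ell_C+F_0-\mu(x)|\le r_m/32+r_m+r_m/2\le2r_m .
\end{equation}
Hence a cube containing a minimizer of $\mu$ is never eliminated. Comparing with that cube shows that every remaining cube lies in $S(8r_m)=S(16r_{m+1})$. Thus $|\A_j|\le N_{r_j}$ for all $j$. The same comparison shows that the output has $\Delta_{\tilde x}\le4r_M$, so $F(\tilde x,\tilde w)-\mu^*\le5r_M\le\epsilon$.

\textbf{Budget.} Since $V_j\ge r_j^2\ge e_{m,j}^2$, rounding at most doubles each group size. Line 5 therefore costs a constant times
\[
\sum_{j\le m}\frac{a_{m,j}^3}{e_{m,j}^2}=\frac{160^2}{r_m^2}\Big(\sum_{j\le m}a_{m,j}\Big)^3 .
\]
Training the cubes of $\A_m$ costs $\cO(|\A_m|\kappa(r_m)\iota_{m,m})=\cO(a_{m,m}^3/r_m^2)$, which is of no larger order. Finally, $\iota_{m,j}\le(1+M-m)\iota_{M,j}$ and $\sum_{m\le M}(1+M-m)r_m^{-2}\le2r_M^{-2}\le200\epsilon^{-2}$. Summing over $m$ gives \eqref{eq:budget}. Each execution of Line 5 or Line 9 is one batch. \qed

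\section{Proofs of Lemmas \ref{l:refine} and \ref{l:couple}}

\begin{proof}[Proof of Lemma \ref{l:refine}]
Write $\Gamma_t=\Gamma_x(u_t)$. The update direction is $v_t=\nabla F(x,u_t)+b+\zeta_t$, where $b=\hat g-\nabla F(x',w')$ and $\zeta_t=D(u_t;\xi)-\E_tD(u_t;\xi)$. Here $\E_t$ conditions on the past. By (R3), $\|\zeta_t\|\le12hR$ and $\E_t\|\zeta_t\|^2\le40h(\Gamma_t+\tau)$.

Let $s_t=\|u_{t+1}-u_t\|$. Convexity with (R2), and the optimality condition for the projection, give respectively
\begin{align*}
\Gamma_{t+1}&\le\ip{\nabla F(x,u_t)}{u_{t+1}-w^*}+10hs_t^2+\tau/10,\\
2\eta\ip{v_t}{u_{t+1}-w^*}&\le\|u_t-w^*\|^2-\|u_{t+1}-w^*\|^2-s_t^2 .
\end{align*}
By (R4), $|\ip{b}{u_{t+1}-w^*}|\le8R\|b\|\le\tau/10$. Also $\|\zeta_t\|s_t\le\eta\|\zeta_t\|^2+s_t^2/(4\eta)$ and $10h\le1/(4\eta)$. Therefore
\begin{equation}\label{eq:step}
\Gamma_{t+1}\le\frac{\|u_t-w^*\|^2-\|u_{t+1}-w^*\|^2}{2\eta}+\frac\tau5+Y_t,\qquad Y_t=\eta\|\zeta_t\|^2-\ip{\zeta_t}{u_t-w^*}.
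\end{equation}
We have
\[
|Y_t|\le9R\|\zeta_t\|\le108hR^2,\qquad \E_tY_t\le(\Gamma_t+\tau)/10,\qquad \E_tY_t^2\le3240hR^2(\Gamma_t+\tau).
\]
Let $\theta=1/(32400hR^2)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we get $\E_te^{\theta Y_t}\le e^{\theta(\Gamma_t+\tau)/5}$. Apply Markov's inequality to the resulting supermartingale. With probability at least $1-e^{-\iota}$,
\[
\sum_{t<n}Y_t\le\frac15\sum_{t<n}(\Gamma_t+\tau)+\frac\iota\theta .
\]
Now sum \eqref{eq:step}, using $\|u_0-w^*\|\le4R$ and $\Gamma_0\le6hR^2$. This gives
\[
\frac45\sum_{t=1}^n\Gamma_t\le\frac25n\tau+(3200+2+32400)hR^2\iota\le\frac45n\tau .
\]
Jensen's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:couple}]
Drop the index $m$, and write $x=x_C$, $x'=x_{C'}$ and $w'=w_{C'}$. Then $\|x-x'\|_\infty=r/2$, $\tau=r$ and $R\ge\sqrt r$. By \eqref{eq:gamma}, $\Gamma_x(w')\le3r$. A minimizer $w^*$ of $F(x,\cdot)$ thus satisfies $\|w'-w^*\|\le\min\{1,\sqrt{6r/\lambda}\}\le4R$. This proves (R1).

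Suppose first that $H\ge1/r$, so that $h=1/r$. Then (R2) follows from
\[
F(x,u)-F(x,w)-\ip{\nabla F(x,w)}{u-w}\le2\|u-w\|\le10\|u-w\|^2/r+r/10 .
\]
Condition (R3) follows from $\|D\|\le2$, $hr=1$ and $hR\ge1$.

Suppose next that $H<1/r$, so that $h=H$ and (R2) is immediate. Fix $\xi$ and let $\varphi=f(x,\cdot\,;\xi)-f(x',\cdot\,;\xi)$. For a unit vector $v$ and $0<t\le1$, Assumptions \ref{a:train} and \ref{a:lip} give
\[
r\ge\varphi(w'+tv)-\varphi(w')\ge t\ip{\nabla\varphi(w')}{v}-Ht^2/2 .
\]
Taking $t=\sqrt{r/H}$ yields
\begin{equation}\label{eq:landau}
\|\nabla\varphi(w')\|\le\tfrac32\sqrt{Hr}.
\end{equation}
Hence $\|D(w;\xi)\|\le4HR+\frac32\sqrt{Hr}\le6hR$ on $K$.

A convex $H$-smooth function $\psi$ on $\R^p$ satisfies $\|\nabla\psi(u)-\nabla\psi(v)\|^2\le2H(\psi(u)-\psi(v)-\ip{\nabla\psi(v)}{u-v})$ \cite[Theorem 2.1.5]{nesterov}. Since $\ip{\nabla F(x,w^*)}{w-w^*}\ge0$ for $w\in\W$, taking expectations gives
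\begin{equation}\label{eq:coco}
\E\|\nabla f(x,w;\xi)-\nabla f(x,w^*;\xi)\|^2\le2H\,\Gamma_x(w).
\end{equation}
Split $D$ along $(x,w)\to(x,w^*)\to(x,w')\to(x',w')$. By \eqref{eq:landau} and \eqref{eq:coco}, $\E\|D(w;\xi)\|^2\le3(2H\Gamma_x(w)+6Hr+\frac94Hr)$. This proves (R3).

Finally, in both cases, let $w_C$ be accurate. Assumption \ref{a:lip} and convexity of $f(x',\cdot\,;\xi)$ give $E_C\ge-r/2$. Assumption \ref{a:lip} and convexity of $f(x,\cdot\,;\xi)$ give $E_C\le r/2+\ip{D_C}{w_C-w'}$. Since $w_C\in K$, we obtain $|E_C|\le r/2+4R\|D_C\|$. By (R3),
\[
\E\|U_C\|^2\le r^2/2+33R^2\cdot80hr\le60^2V_m.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{t:ext}}

\textbf{Validation loss.} Adding the optimality conditions for $w^*(x)$ and $w^*(x')$, and using strong convexity, gives $\|w^*(x)-w^*(x')\|\le\|x-x'\|_\infty$. So $\mu$ is $1$-Lipschitz.

At level $m$, call Refine with $(\tau,h,R)=(r_m^2,H,r_m)$, and call a checkpoint accurate if its training error is at most $r_m^2$. Use $V_m=Hr_m^2$ and $U_C=(E_C,D_C)$, where now
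\[
E_C=f_{\rm val}(x_C,w_C;\xi)-f_{\rm val}(x_{C'},w_{C'};\xi),\qquad E_\X=0.
\]
Let $\hat\ell_C$ be the sum of the estimates of $\E E_{C_j}$, and define $\hat g_C$ as before.

We check the conclusions of Lemma \ref{l:couple}, in the notation of its proof. The function $F(x,\cdot)-F(x',\cdot)$ is $(r/2)$-Lipschitz on $\W$, and $\|w'-w^*\|^2\le2\Gamma_x(w')$. Hence
\[
\Gamma_x(w')\le4r^2+\tfrac r2\|w'-w^*\|\le\tfrac92r^2+\tfrac14\Gamma_x(w').
\]
So $\Gamma_x(w')\le6r^2$ and $\|w'-w^*\|\le4r$, which is (R1). Smoothness gives (R2). For (R3), we have $\|D\|\le4Hr+r/2$ on $K$, and \eqref{eq:coco} gives $\E\|D\|^2\le3(2H\Gamma_x(w)+12Hr^2+r^2/4)$. Since $|E_C|\le9r/4$, an accurate checkpoint has $\E\|U_C\|^2\le60^2V_m$.

If no estimate fails, the errors of $\hat\ell_C$ and $\hat g_C$ are at most $r_m/160=r_{m+1}/80$. This gives (R4). An accurate $w_C$ is within $\sqrt2r_m$ of $w^*(x_C)$. With $F_0=\E f_{\rm val}(x_\X,w_\X;\xi)$, the left side of \eqref{eq:score} is thus at most $r_m/160+r_m/\sqrt2+r_m/2\le2r_m$. Also $hR^2/\tau=V_m/r_m^2$, as before. The union bound, the elimination argument and the budget count of Appendix \ref{app:upper} now apply unchanged.

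\textbf{Nonconvex training.} In this part, constants may depend on $H$ and $\lambda$. Use the original $U_C$, with $R_m=\sqrt{r_m}$ and $V_m=r_m^2$. Replace Refine by $J=\lceil2H/\lambda\rceil$ steps
\[
u_{t+1}=u_t-(\hat g+\hat D_t)/H,\qquad u_0=w',
\]
where $\hat D_t$ is a robust mean for $\E D(u_t;\xi)$. Output $u_J$.

Suppose that $\|\hat g-\nabla F(x',w')\|\le\frac12\sqrt{\lambda r}$. As long as each $\hat D_t$ also has error at most $\frac12\sqrt{\lambda r}$, smoothness gives
\[
\Gamma_{t+1}\le\Gamma_t-\frac{\|\nabla F(x,u_t)\|^2}{2H}+\frac{\lambda r}{2H}\le\Big(1-\frac\lambda H\Big)\Gamma_t+\frac{\lambda r}{2H}.
\]
Since $\Gamma_0\le3r$, we get $\Gamma_t\le3r$ and $\Gamma_J\le3e^{-2}r+r/2\le r$. Moreover, $\|\nabla F(x,u_t)\|^2\le2H\Gamma_t$, so all these iterates are within $\cO(\sqrt r)$ of $w'$.

The function $\varphi$ is now $2H$-smooth, and the argument for \eqref{eq:landau} gives $\|\nabla\varphi(w')\|\le2\sqrt{Hr}$. Thus $\|D(u_t;\xi)\|=\cO(\sqrt r)$. By induction on $t$, $\cO(\iota)$ samples per step make all $J$ estimates accurate enough with probability at least $1-e^{-\iota}$.

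Next, $|E_C|\le r/2+\frac H2\|w_C-w'\|^2=\cO(r)$, so $\E\|U_C\|^2=\cO(V_m)$. Summing a geometric series gives $\|w_C-w_{C_j}\|=\cO(R_j)$. By \eqref{eq:tele}, the errors of $\hat\ell_C$ and $\hat g_C$ are $\cO(r_m)$ and $\cO(\sqrt{r_m})$. Multiplying the group sizes in Line 5 by a large enough constant makes them at most $r_m/32$ and $\frac12\sqrt{\lambda r_{m+1}}$. This gives \eqref{eq:score} and the assumed bound on $\hat g$. The rest of Appendix \ref{app:upper} applies. \qed

\section{Proofs of Theorems \ref{t:lower} and \ref{t:fresh}}

\subsection{Candidate locations}

Let $\rho=400\epsilon$, and choose $l\ge0$ with $12\rho\le r_l<24\rho$. Choose nested families of $2^{\lfloor jd_z\rfloor}$ dyadic cubes of edge $r_j$, for $j=0,\dots,l$. This is possible because $d_z\le d$. Inside each cube of the last family, take the centers of four dyadic subcubes of edge $r_{l+2}$.

The resulting set $Z=\{z_1,\dots,z_N\}$ has $N\ge\max\{4,(24\rho)^{-d_z}\}$ points, at mutual distances at least $3\rho$. For every dyadic $r$, it is covered by at most $4r^{-d_z}$ cubes of edge $r$. Put $t_c(x)=(1-\|x-z_c\|_\infty/\rho)_+$.

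Our instances have $\W=\{w:\|w\|\le\frac12\}$ and the form
\begin{equation}\label{eq:form}
f(x,w;\xi)=\tfrac34\dist(x,Z)+f^1(x,w;\xi)+\tfrac\lambda2\|w\|^2,
\end{equation}
where $f^1$ is $\frac14$-Lipschitz in $x$. So Assumption \ref{a:lip} holds. Comparing $x$ with its nearest point in $Z$ gives $\Delta_x\ge\frac12\dist(x,Z)$. Hence $S(16r)$ lies within distance $32r$ of $Z$, and a volume count gives $N_r\le4\cdot65^dr^{-d_z}$. So \eqref{eq:zoom} holds.

\subsection{Two testing lemmas}

\begin{lemma}\label{l:sum}
Consider $N\ge4$ independent random sequences. The one with index $c^*$ has law $Q_1$, and the others have law $Q_0$. Suppose that the laws of the first $n\ge0$ terms under $Q_0$ and $Q_1$ are within $1/10$ in total variation. An algorithm adaptively reads at most $N(n+1)/10$ terms in total, reading each sequence in order, and outputs $\hat c$. Then $\Pr(\hat c=c^*)\le0.45$ for some $c^*$.
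\end{lemma}

\begin{proof}
Run the algorithm, with the same cap on its reads, when all sequences have law $Q_0$. Let $T_c$ count the terms read from sequence $c$. Averaged over $c$, we have $\Pr(T_c>n)\le1/10$ and $\Pr(\hat c=c)\le1/4$. So for some $c$, the event $\{T_c\le n,\ \hat c\ne c\}$ has probability at least $0.65$. This event depends on sequence $c$ only through its first $n$ terms. Its probability when $c^*=c$ is therefore at least $0.55$.
\end{proof}

The next lemma is a form of the support size lower bound \cite{vv,wy}. We include a proof of the version that we need.

\begin{lemma}\label{l:supp}
For every $k$ above an absolute constant $k_0$, there are priors $\Pi_0,\Pi_1$ on distributions $q$ over $\{1,\dots,k\}$, and an integer $n=\Omega(k/\log k)$, with the following properties. All nonzero masses are at least $1/(2k)$. The support has size at least $0.45k$ under $\Pi_0$ and at most $0.3k$ under $\Pi_1$. The two mixture laws of $n$ independent draws from $q$ are within $1/10$ in total variation.
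\end{lemma}

\begin{proof}
Let $J=\lceil2\log_2k\rceil$. For $b\in\{0,1\}$, let $\Theta_b=\{\pi(2s+b)/(2J):0\le s<2J\}$. Averaging over either set gives the exact mean of any trigonometric polynomial of degree less than $2J$. Define
\[
\Phi(\theta)=\frac1J\Big|\sum_{s=0}^{J-1}e^{\mathrm is\theta}\Big|^2,\qquad v(\theta)=1+12J^2\sin^2(\theta/2).
\]
The Fej\'er kernel $\Phi$ has degree $J-1$ and mean $1$, and $v$ has degree $1$.

Let $X_b$ be the random variable that puts mass $\Phi(\theta)/(2Jv(\theta))$ at $v(\theta)$ for each $\theta\in\Theta_b$, and the remaining mass at $0$. Its nonzero values lie in $[1,13J^2]$. For $s\ge1$, the moment $\E X_b^s$ is the average of $\Phi v^{s-1}$ over $\Theta_b$. So $\E X_b=1$, and the first $J$ moments of $X_0$ and $X_1$ agree. The node $\theta=0$ shows that $\Pr(X_0>0)\ge1/2$. Since $v\ge4$ on $\Theta_1$, we have $\Pr(X_1>0)\le1/4$.

Let $\alpha=1/(200J)$, and let $P_b$ be the mixed Poisson law with random mean $\alpha X_b$. Expanding the exponential in the Poisson probabilities gives
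\[
\sum_j|P_0(j)-P_1(j)|\le\sum_{s>J}\frac{(2\alpha)^s|\E X_0^s-\E X_1^s|}{s!}\le\sum_{s>J}\Big(\frac{0.13eJ}{s}\Big)^s\le2^{-J}\le k^{-2}.
\]

Take $k$ independent copies $X^{(i)}$ of $X_b$, with sum $\Sigma$, and let $q_i=X^{(i)}/\Sigma$. The variance of $\Sigma$ is at most $13J^2k$. So with probability $1-o(1)$, we have $k/2\le\Sigma\le2k$ and the required support size. Let $\Pi_b$ be the law of $q$ conditioned on this event.

Before conditioning, list each symbol $i$ an independent $\mathrm{Poisson}(\alpha X^{(i)})$ number of times, and shuffle the list. The laws of the list for $b=0$ and $b=1$ are within $1/k$ in total variation. Given the $X^{(i)}$, the list consists of $\mathrm{Poisson}(\alpha\Sigma)$ independent draws from $q$. Its length is at least $n=\lfloor\alpha k/4\rfloor$ with probability $1-o(1)$. Keeping the first $n$ entries and conditioning changes the distance by $o(1)$.
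\end{proof}

\subsection{Proof of Theorem \ref{t:lower}}

\textbf{Step 1: the term $\epsilon^{-2}$.} In \eqref{eq:form}, replace $Z$ by the two corners $\mathbf0$ and $\mathbf1$, which preserves \eqref{eq:zoom}. Take $f^1=\xi x_1/4$, where $\xi\in\{-1,1\}$ has mean $12\epsilon$ or $-12\epsilon$. An $\epsilon$-optimal point has $x_1\le1/3$ in the first case and $x_1\ge2/3$ in the second. One sample has Kullback--Leibler divergence $\cO(\epsilon^2)$ between the two cases. By Pinsker's inequality, $\Omega(\epsilon^{-2})$ samples are needed.

\textbf{Step 2: the term $\epsilon^{-d_z}$.} Take $f^1=-2\epsilon\,t_{c^*}(x)$. The nearest center to any $\epsilon$-optimal point is $z_{c^*}$. Even a strengthened query meets the support of at most one $t_c$, and it reveals only whether $c=c^*$. Lemma \ref{l:sum} with $n=0$ gives $T^*(\epsilon)\ge N/10$.

Let $k=\lfloor2^{-17}\kappa(\epsilon)\rfloor$. If $k\le k_0$, then $\kappa(\epsilon)$ is bounded, and Steps 1 and 2 prove the first claim. So assume $k>k_0$.

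\textbf{Step 3: a loss whose minimum is a support size.} For $i\le k$, $u\in\R^k$ and $t\in[0,1]$, let
\[
\phi_i(u)=(1-u_i)_++\frac{\|u\|_1}{2k}-0.225,\qquad \psi_i(t,u)=\max\{t\phi_i(u),\ 4\|u\|_\infty-5\}.
\]
The function $\psi_i$ is convex and $4$-Lipschitz in $u$ for the Euclidean norm, and $\psi_i(0,\cdot)$ does not depend on $i$. We have $-0.225\le\phi_i(u)\le1+1.5\|u\|_\infty$. So the second term attains the maximum when $\|u\|_\infty\ge2.4$, and $|\phi_i(u)|\le5$ otherwise. It follows that $\psi_i$ is $5$-Lipschitz in $t$, for every $u\in\R^k$.

Let $q$ be as in Lemma \ref{l:supp}. Minimizing coordinate by coordinate shows that $\sum_iq_i\phi_i$ is least at the indicator vector of $\mathrm{supp}\,q$. We have $\psi_i=t\phi_i$ at that vector, and $\psi_i\ge t\phi_i$ everywhere. Hence
\begin{equation}\label{eq:min}
\min_u\sum_iq_i\psi_i(t,u)=t\Big(\frac{|\mathrm{supp}\,q|}{2k}-0.225\Big),
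\end{equation}
and the minimum is attained at a vector with $\|u\|\le\sqrt k$.

\textbf{Step 4: the instance.} Independently, draw $q^{(c^*)}$ from $\Pi_1$, and $q^{(c)}$ from $\Pi_0$ for $c\ne c^*$. A sample is $\xi=(\xi^{(1)},\dots,\xi^{(N)})$, with independent entries $\xi^{(c)}\sim q^{(c)}$. Let $p=k$ and $B=\frac12\min\{1,\sqrt{\epsilon/\lambda}\}$. With $z_c$ a nearest center to $x$, define
\[
f^0(x,w;\xi)=20\epsilon\,\psi_{\xi^{(c)}}\big(t_c(x),\sqrt k\,w/B\big).
\]
Outside the supports of the $t_c$, this does not depend on $x$ or $\xi$. It is Lipschitz in $x$ with constant $100\epsilon/\rho=1/4$. It is Lipschitz in $w$ with constant $G=80\epsilon\sqrt k/B$, and the choice of $k$ gives $G^2\le\frac14\min\{1,H\epsilon\}$.

If $H=\infty$, let $f^1=f^0$, and let queries return the subgradient of least norm. Otherwise, take the Moreau envelope
\[
f^1(x,w;\xi)=\min_v\{f^0(x,v;\xi)+\tfrac H4\|v-w\|^2\}.
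\]
This is convex, $(H/2)$-smooth and $G$-Lipschitz in $w$, and it is still $\frac14$-Lipschitz in $x$. It satisfies $0\le f^0-f^1\le G^2/H\le\epsilon/4$. Since $\kappa(\epsilon)\ge2$, we have $\lambda\le H/2$. Also $G+\lambda/2\le1$. So the loss \eqref{eq:form} satisfies Assumption \ref{a:train}.

\textbf{Step 5: the reduction.} By \eqref{eq:min},
\[
\mu(z_{c^*})\le-20\epsilon\cdot0.075+\lambda B^2/2\le-\tfrac{11}8\epsilon ,
\]
whereas $\mu(x)\ge-\epsilon/4$ whenever $t_{c^*}(x)=0$. So an $\epsilon$-optimal point identifies $c^*$.

The answer to a strengthened query is a function of at most one entry $\xi_i^{(c)}$. Given the distributions $q^{(c)}$, all entries are independent. We may therefore generate them on demand, from one sequence of draws for each $c$. Lemmas \ref{l:sum} and \ref{l:supp} show that, with budget at most $N(n+1)/10$, the success probability averaged over the priors is at most $0.45$ for some $c^*$. The same bound then holds for some fixed instance. Hence
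\[
T^*(\epsilon)\ge Nn/10\ge c_d\,\epsilon^{-d_z}\kappa(\epsilon)/\log(2\kappa(\epsilon)).
\]

\textbf{Step 6: the other two models.} The losses in Steps 1 and 2 satisfy Assumption \ref{a:pl}, with $\W=\R^p$ and $w_\X=0$. For Assumption \ref{a:val}, take $f=\|w\|^2/2$ and $f_{\rm val}=\frac12(\frac34\dist(x,Z)+f^1)$. Double the mean of $\xi$ in Step 1 and the depth $2\epsilon$ in Step 2. Then $\Delta_x\ge\frac14\dist(x,Z)$, so $N_r\le4\cdot129^dr^{-d_z}$, and both arguments apply. \qed

\subsection{Proof of Theorem \ref{t:fresh}}

In \eqref{eq:form}, take $f^1=\xi-2\epsilon\,t_{c^*}(x)$ with $\xi\sim\mathcal N(0,1)$. An $\epsilon$-optimal point identifies $c^*$. Let sequence $c$ consist of independent $\mathcal N(-2\epsilon\mathbf1\{c=c^*\},1)$ variables.

Consider a query with a fresh sample at $x$. Let $z_c$ be a nearest center to $x$, and let $t=t_c(x)$. The value of $f^1$ has the same law as $ty+\sqrt{1-t^2}\,y'$, where $y$ is the next term of sequence $c$ and $y'$ is an independent standard normal variable. So each query can be simulated by reading one term. For $n=\lfloor(10\epsilon)^{-2}\rfloor$, Pinsker's inequality bounds the total variation distance for $n$ terms by $\epsilon\sqrt n\le1/10$. Lemma \ref{l:sum} gives the lower bound $N(n+1)/10\ge c_d\,\epsilon^{-(d_z+2)}$. \qed

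\end{document}
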